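# A CHARACTERIZATION OF HESSIANS AND JACOBIANS ON COMPACT SOLUTION SETS OF CONVEX AND MONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A smooth convex objective has the same gradient at all solutions of a convex program. We determine how the next derivative can vary. A continuous symmetric matrix function on a compact convex set $K$ is the Hessian of a $C^2$ convex objective with solution set $K$ exactly when it is positive semidefinite, has a constant null space containing $K-K$, and has a concave pseudoinverse. For variational inequalities and complementarity problems with a $C^1$ monotone map the answer is different. The Jacobians that occur on $K$ are the continuous matrix functions that have zero tangential part and satisfy a family of linear inequalities, indexed by webs in equilibrium in $K$. For a segment in the plane these inequalities reduce to a Hardy inequality. For a two-dimensional $K$ it is not enough to check them along segments. Without assuming compactness, we also obtain a sharp inequality between the Jacobians at two relative interior solutions. It implies that, on the relative interior of the solution set, the symmetrized Jacobian has a constant null space and the Jacobian is locally Hölder continuous with the best possible exponent $1/2$.

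convex programs * solution sets * Hessians * monotone complementarity problems * Hardy inequality

This note concerns second-order information on solution sets. Mangasarian [12] proved that the gradient of a $C^2$ convex objective is constant on the solution set, and deduced polyhedral descriptions of the solution sets of convex quadratic programs and monotone linear complementarity problems. Those descriptions use the null space of the Hessian or of the symmetrized Jacobian, which are fixed matrices for such problems. For a nonlinear problem these matrices change from one solution to another. We ask which matrix functions can arise in this way, and we give a complete answer for compact solution sets.

Extensions of [12] such as [4,11] deal with first-order quantities. The necessary condition for Hessians, Lemma 1 below, is essentially known in other settings. It is the concavity used by Caffarelli, Nirenberg and Spruck for the degenerate Monge–Ampère equation [5], and the harmonic mean inequality of Alvarez, Lasry and Lions [1]; see also [16]. Its converse, Theorem 1, is a convex extension theorem. The extension results of Ghomi [8] and Yan [15] require a positive definite Hessian, which is impossible when there is more than one solution. Azagra and Mudarra [2] allow degenerate Hessians and settle the $C^\infty$ case, but their finite-order theorem for general compact convex sets in $R^n$ loses $n+1$ derivatives. Theorem 1 treats a merely continuous Hessian on a solution set, with no loss. We know of no precedent for our main result, Theorem 2 on monotone maps, or for its Hardy form, Corollary 3.

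We write $x\cdot w$ for the scalar product, $\nabla F$ for the Jacobian, and $H^+$ for the Moore–Penrose inverse. A square matrix $M$, symmetric or not, is positive semidefinite if $w\cdot Mw\ge0$ for all $w$. A symmetric matrix function $G$ is concave if $v\cdot G(x)v$ is concave in $x$ for every $v$. The first lemma records the restrictions on the Hessian.

**Lemma 1.** *Let $f$ be a $C^2$ convex function on an open convex set containing the convex set $X\subset R^n$, and let $\bar X\neq\emptyset$ be the solution set of $\min_{x\in X}f(x)$. Then $H:=\nabla^2f$ has the same null space $N$ at all points of $\bar X$, $\bar X-\bar X\subset N$, and $H^+$ is concave on $\bar X$.*

**Proof.** Let $x_0,x_1\in\bar X$, $w_0,w_1\in R^n$ and $\lambda\in[0,1]$. Put $(x_\lambda,w_\lambda):=(1-\lambda)(x_0,w_0)+\lambda(x_1,w_1)$. For small $s$,
$$f(x_\lambda+sw_\lambda)\le(1-\lambda)f(x_0+sw_0)+\lambda f(x_1+sw_1).$$
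Both $f$ and $\nabla f$ are constant on $\bar X$ [12, Lemma 1], so the terms of order zero and one in $s$ cancel. Hence
$$w_\lambda\cdot H(x_\lambda)w_\lambda\le(1-\lambda)\,w_0\cdot H(x_0)w_0+\lambda\,w_1\cdot H(x_1)w_1.\tag{1}$$

If $H(x_0)w_0=0$, then (1) with $w_1=0$ gives $H(x_\lambda)w_0=0$ for $\lambda<1$, and continuity gives $H(x_1)w_0=0$. So the null space $N$ is constant. Differentiating the constant gradient along a segment gives $H(x_0)(x_1-x_0)=0$. Finally, $H^+$ vanishes on $N$, and for $v\in N^\perp$,
$$v\cdot H^+(x)v=\max_w\,\{2v\cdot w-w\cdot H(x)w\}.$$
By (1) the expression in braces is concave in $(x,w)$, so its maximum is concave in $x$. □

Both of our converses rest on one construction. Let $K$ be a non-empty compact convex set. Choose orthonormal coordinates $x=(t,y)\in R^k\times R^m$ in which $K=C\times\{0\}$ and $0\in\operatorname{int}C$. A *model* over an open set $U\subset R^k$ is a map
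$$\Phi(t,y)=\big(Q(t,y),\,A(t)y\big),\qquad (t,y)\in U\times R^m,$$
where the $m\times m$ matrix $A$ is $C^\infty$, the vector $Q\in R^k$ is $C^\infty$ for $y\ne0$, and $Q(t,sy)=s^2Q(t,y)$ for $s\ge0$. A model is $C^1$, and $\nabla\Phi(t,0)=\operatorname{diag}(0,A(t))$. A *gradient model* is the gradient of $\frac12y\cdot A(t)y$ with $A$ smooth and symmetric.

**Lemma 2.** *Let $A$ be a continuous $m\times m$ matrix function on $C$. Suppose that there are monotone models $\Phi_j=(Q_j,A_jy)$, each over an open set containing $C$, such that $A_j\to A$ uniformly on $C$. Then there is a $C^1$ monotone map $F$ on $R^n$ such that $F=0$ and $\nabla F=\operatorname{diag}(0,A)$ on $K$, and*
$$F(x)\cdot(x-\bar x)>0\qquad\text{for }x\notin K,\ \bar x\in K.\tag{2}$$
*If the $\Phi_j$ are gradient models, $F$ can be taken to be a gradient.*

**Proof.** We use $\Phi_j$ at smaller and smaller values of $|y|$ as $j$ grows, and then correct the result away from $K$. The correction follows a construction of Ghomi [9]. Let $h_K$ be the support function of $K$, and put
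$$\varphi(x):=\int_{|e|=1}\max\{0,\,x\cdot e-h_K(e)\}^4\,de.$$
This convex $C^2$ function vanishes on $K$ together with its first two derivatives. Its Hessian is $12\int\max\{0,x\cdot e-h_K(e)\}^2ee^{\mathrm T}de$. If $x\notin K$, the weight is positive on an open set of directions $e$. If $|x|$ is large, it is at least $|x|^2/16$ on the cap $x\cdot e\ge|x|/2$. Hence for each closed set $Z$ disjoint from $K$ there is $\mu>0$ such that
$$\xi\cdot\nabla^2\varphi(x)\xi\ge\mu(1+|x|^2)|\xi|^2\qquad(x\in Z,\ \xi\in R^n).\tag{3}$$

The matrices $A_j$, and therefore $A$, are positive semidefinite. If $k=0$ or $m=0$, then $\operatorname{diag}(0,A)$ is constant and $F(x)=\operatorname{diag}(0,A)x+\nabla\varphi(x)$ will do. So let $k,m\ge1$.

*(Making the models strict.)* For $\xi=(\tau,\eta)$ put $|\xi|_y^2:=|y|^2|\tau|^2+|\eta|^2$. Let $a(t):=a_0-|t|^2$, with $a_0$ so large that $a>0$ on $C$. The second derivative of $p:=|y|^2/(2a)$ in the direction $\xi$ is
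$$\frac1a\Big|\eta+\frac{2\,t\cdot\tau}{a}\,y\Big|^2+\frac{|y|^2|\tau|^2}{a^2}.$$
For $t$ near $C$ this is at least a positive constant times $|\xi|_y^2$. After adding $\nabla p/j$ to $\Phi_j$, we may therefore assume that
$$\xi\cdot\nabla\Phi_j(t,y)\xi\ge c_j|\xi|_y^2,\qquad c_j>0,\tag{4}$$
for all $y$ and all $t$ in some neighborhood of $C$.

*(Extending the models.)* Extend $A$ to $R^k$ by composing it with the projection onto $C$. Let $\tilde A_j$ be a mollification of this extension with $\|\tilde A_j-A\|\le1/j$. Let $\psi_j:R^k\to[0,1]$ be smooth and equal to $1$ on an open neighborhood $V_j$ of $C$. Take its support compact and so close to $C$ that, on a neighborhood of the support, (4) holds and $\|A_j-A\|\le\max_C\|A_j-A\|+1/j$.

Replace $A_j$ by $\psi_jA_j+(1-\psi_j)\tilde A_j$ and $Q_j$ by $\psi_jQ_j$. In the gradient case, use instead the gradient model of the new $A_j$. Now $\Phi_j$ is a model over $R^k$, and (4) holds for $t\in V_j$. The matrices $A_j$ are positive semidefinite everywhere and converge to $A$ uniformly on $R^k$. By passing to a subsequence we arrange that $\|A_{j+1}-A_j\|\le2^{-j}$. For each $j$ we have, uniformly in $t$,
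$$Q_j,\ \partial_tQ_j=O(|y|^2),\qquad\partial_yQ_j=O(|y|),\qquad A_j,\ \partial_tA_j=O(1).\tag{5}$$

*(Joining the models.)* Given $r\in(0,1]$ and $\delta>0$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$, and satisfies $|s\chi'(s)|+|s^2\chi''(s)|\le\delta$. To obtain it, compose a fixed smooth step function with a small multiple of $\log(s/r)$. Put
$$E_j:=\chi(|y|)(\Phi_{j+1}-\Phi_j),$$
or, in the gradient case, $E_j:=\nabla\big[\frac12\chi(|y|)\,y\cdot(A_{j+1}-A_j)y\big]$. In both cases
$$\nabla E_j=\chi(|y|)(\nabla\Phi_{j+1}-\nabla\Phi_j)+R_j,$$
where $R_j$ collects the terms containing derivatives of $\chi$.

The first and second derivatives of $\chi(|y|)$ are bounded by $\delta/|y|$ and $\delta/|y|^2$. So by (5) the $tt$ block of $R_j$ is zero, its mixed blocks are $O(\delta|y|)$, and its $yy$ block is $O(\delta)$. Thus there is $M_j>0$, independent of $r$ and $\delta$, such that for $|y|\le1$ and $i=j,j+1$,
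$$\|R_j\|\le M_j\delta,\qquad|\xi\cdot R_j\xi|\le M_j\delta|\xi|_y^2,\qquad\|\nabla\Phi_i-\operatorname{diag}(0,A_i)\|\le M_j|y|.\tag{6}$$

Let $\mu_j$ be the constant in (3) for $Z=\{(t,y)\mid t\notin V_j\cap V_{j+1}\}$, and put
$$\delta_j:=\min\{2^{-j},\,c_j,\,c_{j+1},\,\mu_j/4\}/M_j.$$
Choose in turn radii $r_j\le\min\{2^{-j},\delta_j\}$ and cutoffs $\chi_j$ with parameters $(r_j,\delta_j)$, taking $r_{j+1}$ so small that $\chi_j=1$ on $[0,r_{j+1}]$. Form $E_j$ with $\chi_j$. Then $E_j(t,0)=0$, and (6) gives $\|\nabla E_j\|\le4\cdot2^{-j}$ everywhere. Hence
$$F_0:=\Phi_1+\sum_{j\ge1}E_j$$
is $C^1$, with $F_0(t,0)=0$ and $\nabla F_0(t,0)=\operatorname{diag}(0,A(t))$.

*(Monotonicity.)* For $r_{j+1}\le|y|\le r_j$,
$$\nabla F_0=(1-\chi_j)\nabla\Phi_j+\chi_j\nabla\Phi_{j+1}+R_j.$$
If $t\in V_j\cap V_{j+1}$, this matrix is positive semidefinite by (4) and (6). For other $t$, (6) and the semidefiniteness of $A_j$ and $A_{j+1}$ give
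$$\xi\cdot\nabla F_0\,\xi\ge-2M_j\delta_j|\xi|^2\ge-\tfrac12\,\xi\cdot\nabla^2\varphi\,\xi.$$
So $\nabla F_0+\frac12\nabla^2\varphi$ is positive semidefinite for $|y|\le r_1$. For $|y|\ge r_1$ we have $\nabla F_0=\nabla\Phi_1=O(1+|y|^2)$.

By (3), if $\lambda\ge1$ is large enough, the Jacobian of $F:=F_0+\lambda\nabla\varphi$ is positive definite off $K$. On $K$ it equals $\operatorname{diag}(0,A)$. Integration along segments gives monotonicity and (2). In the gradient case $\nabla F$ is symmetric, so $F$ is a gradient. □

It follows that on a compact solution set Lemma 1 lists all the restrictions there are.

**Theorem 1** (Characterization of the Hessian on a compact solution set). *Let $K\subset R^n$ be non-empty, compact and convex, and let $H$ be a continuous symmetric $n\times n$ matrix function on $K$. The following are equivalent.*

*(a) There is a convex program as in Lemma 1 with solution set $K$ and with $\nabla^2f=H$ on $K$.*

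*(b) $H$ is positive semidefinite, its null space is constant and contains $K-K$, and $H^+$ is concave.*

*When (b) holds, one can take $X=R^n$.*

**Proof** ((a) ⇒ (b)). This is Lemma 1.

((b) ⇒ (a)) Let $N$ be the null space. The formula
$$w\cdot H(x)w=\max_{v\in N^\perp}\{2v\cdot w-v\cdot H^+(x)v\}$$
shows that the left side is convex in $(x,w)$. In the coordinates of Lemma 2, therefore, $H=\operatorname{diag}(0,A(t))$ with $y\cdot A(t)y$ convex on $C\times R^m$.

Choose $r>0$ so that $C$ contains the ball $|s|\le3r$. Let $\rho$ be a smooth probability density on $R^k$ supported in $|s|\le r$. For $0<\varepsilon<1$ put
$$U_\varepsilon:=\{t\mid\operatorname{dist}(t,C)<\varepsilon r\},\qquad t_s:=(1-\varepsilon)t+\varepsilon s.\tag{7}$$
If $t\in U_\varepsilon$ and $|s|\le r$, then $C$ contains the ball of radius $\varepsilon r$ about $t_s$. So $A_\varepsilon(t):=\int A(t_s)\rho(s)\,ds$ is defined and smooth on $U_\varepsilon$. It tends to $A$ uniformly on $C$ as $\varepsilon\to0$. The function $y\cdot A_\varepsilon(t)y$ is an average of convex functions, so the gradient model of $A_\varepsilon$ is monotone.

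Lemma 2 now gives a $C^2$ convex function $f$ on $R^n$ with $\nabla f=0$ and $\nabla^2f=H$ on $K$. By (2), $f$ has no minimizer outside $K$. □

**Corollary 1** (The Hessian at the centroid). *In Lemma 1, let $\bar X$ be compact of dimension $k$, with centroid $c$. Then $(k+1)\nabla^2f(x)-\nabla^2f(c)$ is positive semidefinite for every $x\in\bar X$. For each $k<n$ the factor $k+1$ is best possible.*

**Proof.** By the centroid inequality of Minkowski and Radon [3], $x':=c+(c-x)/k$ lies in $\bar X$ when $k\ge1$. Since $c=(x+kx')/(k+1)$, concavity shows that $H^+(c)-H^+(x)/(k+1)$ is positive semidefinite. Inversion on $N^\perp$ gives the claim. For sharpness apply Theorem 1 to a simplex with $A(t)=(\varepsilon+\lambda(t))^{-1}I$, where $\lambda$ is a barycentric coordinate, and let $\varepsilon\to0$. □

The class $C^2$ in Theorem 1 cannot be replaced by $C^5$, even for analytic $H$, because of an obstruction of the kind studied in [2]. Take $K=[0,1]\times\{0\}\subset R^2$ and $A(t)=1/(2-t^3)$, which satisfy (b). If $f$ were $C^5$, the third-order Taylor polynomial of $f_{tt}$ at the origin would be $\frac34ty^2+\gamma y^3$ for some $\gamma$. Then $f_{tt}(-s,s)+f_{tt}(-s,-s)<0$ for small $s>0$, contrary to convexity.

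We turn to monotone problems. Let $F$ be $C^1$ and monotone on an open convex set containing the convex set $X$, and consider the variational inequality
$$x\in X,\qquad F(x)\cdot(x'-x)\ge0\quad\text{for all }x'\in X.\tag{8}$$
When $X$ is the non-negative orthant, this is the complementarity problem $x\ge0$, $F(x)\ge0$, $x\cdot F(x)=0$. By Minty's lemma the solution set $\bar X$ consists of the $x\in X$ with $F(x')\cdot(x'-x)\ge0$ for all $x'\in X$, so it is convex. For two solutions we have $0\le F(x)\cdot(x'-x)\le F(x')\cdot(x'-x)\le0$, and hence
$$F(x)\cdot(x'-x)=0\qquad(x,x'\in\bar X).\tag{9}$$

There is now no objective to which (1) could be applied. Its place is taken by the following notion. A *web* in a convex set $K$ consists of finitely many nodes $x_i\in K$, not necessarily distinct, and weights $\omega_{ij}=\omega_{ji}\ge0$. Node $i$ is *balanced* if $\sum_j\omega_{ij}(x_i-x_j)=0$. A *displacement* of the web is a family of vectors $w_i\in R^n$ with $w_i=0$ at every unbalanced node. A matrix function $J$ on $K$ satisfies the *web inequality* if
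$$\sum_{i<j}\omega_{ij}\,\big(J(x_i)w_i-J(x_j)w_j\big)\cdot(w_i-w_j)\ge0\tag{10}$$
for every web in $K$ and every displacement. These are the spider webs of rigidity theory [6], and our use of them is modeled on the duality between stresses and infinitesimal motions in [14].

**Lemma 3.** *Let the solution set $\bar X$ of (8) be non-empty, and let $L$ be the span of $\bar X-\bar X$. Then $J:=\nabla F$ satisfies the web inequality on $\bar X$, and at each $x\in\bar X$,*
$$\tau\cdot J(x)\tau'=0\qquad\text{for all }\tau,\tau'\in L.\tag{11}$$

**Proof.** By (9), $\tau\cdot F$ vanishes on $\bar X$ for $\tau\in L$. Differentiation along segments of $\bar X$ gives (11).

Given a web and a displacement, put $G_i:=F(x_i+sw_i)-F(x_i)=sJ(x_i)w_i+o(s)$. Since $G_i=0$ at unbalanced nodes,
$$\sum_{i<j}\omega_{ij}(G_i-G_j)\cdot(x_i-x_j)=\sum_iG_i\cdot\sum_j\omega_{ij}(x_i-x_j)=0.\tag{12}$$
Add the monotonicity inequalities for the pairs $x_i+sw_i$, $x_j+sw_j$ with weights $\omega_{ij}$. By (9) and (12), what remains is
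$$s\sum_{i<j}\omega_{ij}\big(F(x_i)-F(x_j)\big)\cdot(w_i-w_j)+s\sum_{i<j}\omega_{ij}(G_i-G_j)\cdot(w_i-w_j)\ge0.$$
This holds for small $s$ of both signs, so the first sum is zero. Dividing by $s^2$ and letting $s\to0$ gives (10). □

Webs with at most four nodes already have strong consequences.

**Lemma 4.** *Let $J$ be continuous and satisfy the web inequality on a convex set $K$. Then $J$ is positive semidefinite, and the following hold.*

*(i) Let $a,x,x',b$ be distinct points of $K$ lying in this order on a line, and let $\kappa:=\dfrac{|x'-a|\,|b-x|}{|x-a|\,|b-x'|}$ be their cross ratio. Then for all $w,w'$,*
$$\big(w\cdot(J(x)^{\mathrm T}+J(x'))w'\big)^2\le4\kappa\,\big(w\cdot J(x)w\big)\big(w'\cdot J(x')w'\big).\tag{13}$$

*(ii) The null space of $J+J^{\mathrm T}$ is a constant subspace $N$ on $\operatorname{ri}K$, and it contains $N$ at every point of $K$. For $w\in N$, the vector $J(x)w=-J(x)^{\mathrm T}w$ does not depend on $x\in K$.*

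*(iii) $J$ is locally Hölder continuous with exponent $1/2$ on $\operatorname{ri}K$.*

**Proof.** Two coincident nodes with displacements $w$ and $0$ give $w\cdot J(x)w\ge0$.

(i) Put $\alpha:=|x-a|$, $d:=|x'-x|$ and $\gamma:=|b-x'|$. Join consecutive points with weights $d/\alpha$, $1$, $d/\gamma$. Then $x$ and $x'$ are balanced, and the displacement $0,w,w',0$ gives
$$\big(J(x')w'-J(x)w\big)\cdot(w'-w)+\frac d\alpha\,w\cdot J(x)w+\frac d\gamma\,w'\cdot J(x')w'\ge0.\tag{14}$$
Replace $w$ by $\lambda w$. The left side becomes a non-negative quadratic in $\lambda$. Its discriminant gives (13), because $\kappa=(1+d/\alpha)(1+d/\gamma)$.

(ii) Let $x\in\operatorname{ri}K$ and $w\cdot J(x)w=0$. For any other $x'\in\operatorname{ri}K$, (13) gives $J(x)w+J(x')^{\mathrm T}w=0$. Hence $w\cdot J(x')w=0$. By semidefiniteness, $J(x')w=-J(x')^{\mathrm T}w=J(x)w$. Continuity extends this to all $x'\in K$.

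(iii) Near a point of $\operatorname{ri}K$ we can take $\alpha=\gamma=r\ge d$ and $\|J(x)\|,\|J(x')\|\le M$, with $r$ and $M$ fixed. In (14) let $|w|=1$ and $w'=w+u$, where $u$ has length $\sqrt{d/r}$ and points opposite to $(J(x')-J(x))w$. We obtain
$$\sqrt{d/r}\;\big|(J(x')-J(x))w\big|\le(1+1+4)\,Md/r.$$
Thus $\|J(x')-J(x)\|\le6M\sqrt{d/r}$. □

**Corollary 2** (Invariance of the linearized problem). *For $\bar x\in\operatorname{ri}\bar X$, replace $F$ in (8) by $F(\bar x)+\nabla F(\bar x)(x-\bar x)$. The solution set of the resulting problem contains $\bar X$ and does not depend on $\bar x$. If $F$ is a gradient, the same holds with $\bar x$ ranging over all of $\bar X$.*

**Proof.** Let $N$ be as in Lemma 4. By (11), $\bar x+N$ contains $\bar X$ and does not depend on $\bar x$. The point $\bar x$ solves the linearized problem. So (9), applied to that problem, places all its solutions in $\bar x+N$.

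By Lemma 4(ii), the restriction of $\nabla F(x)$ to $N$ is the same for all $x\in\bar X$. Integration along segments shows that each linearization agrees with $F$ on $\bar X$. Hence all the linearizations agree on $\bar x+N$, which proves the first claim. For a gradient, Lemma 1 makes the argument valid at every $\bar x\in\bar X$. □

For a complementarity problem, this common solution set is the polyhedron described in [12, Corollary 2]. Our main result is that Lemma 3 has a converse.

**Theorem 2** (Characterization of the Jacobian on a compact solution set). *Let $K\subset R^n$ be non-empty, compact and convex, let $L$ be the span of $K-K$, and let $J$ be a continuous $n\times n$ matrix function on $K$. The following are equivalent.*

*(a) There is a problem (8), with $F$ monotone and $C^1$ on an open convex set containing $X$, whose solution set is $K$ and for which $\nabla F=J$ on $K$.*

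*(b) $J$ satisfies (11) and the web inequality on $K$.*

*When (b) holds, $F$ can be taken monotone and $C^1$ on all of $R^n$. One can take $X$ to be the affine hull of $K$ or, after a rigid change of coordinates, the non-negative orthant.*

**Proof** ((a) ⇒ (b)). This is Lemma 3.

((b) ⇒ (a)) Use the coordinates of Lemma 2. By (11) and Lemma 4(ii),
$$J(t,0)=\Sigma+\operatorname{diag}(0,A(t)),\qquad\Sigma=\begin{pmatrix}0&-B^{\mathrm T}\\B&0\end{pmatrix},\tag{15}$$
where $B$ is constant and $A(t)$ is positive semidefinite. The constant skew matrix $\Sigma$ contributes nothing to (10). We construct the models required by Lemma 2. If $k=0$ or $m=0$, then $(0,Ay)$ is itself such a model, so in this construction we let $k,m\ge1$.

*(Finding a tangential component.)* We seek $Q:\operatorname{int}C\times R^m\to R^k$ such that $Q(t,0)=0$ and $\Phi:=(Q,Ay)$ is monotone, that is,
$$\big(Q(t,y)-Q(t',y')\big)\cdot(t-t')+\big(A(t)y-A(t')y'\big)\cdot(y-y')\ge0.\tag{16}$$

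First take finitely many points $(t_i,y_i)\in C\times R^m$. Set $Q(t_i,y_i)=0$ when $y_i=0$, and regard the other values as unknowns. By the Farkas lemma, the linear system (16) on these points is solvable provided that every non-negative combination of its inequalities that eliminates the unknowns has a non-negative constant term. Weights $\omega_{ij}$ eliminate the unknowns exactly when $\sum_j\omega_{ij}(t_i-t_j)=0$ for every $i$ with $y_i\ne0$. The constant term is then the left side of (10), with nodes $(t_i,0)$ and displacement $(0,y_i)$. So the system is solvable.

For $t\in\operatorname{int}C$, let $d(t)$ be its distance from the boundary of $C$. Let $e_l$ be the coordinate vectors of $R^k$. If the finite set contains the points $(t\pm d(t)e_l,0)$ together with $(t,y)$, then (16) forces
$$\|Q(t,y)\|_\infty\le y\cdot A(t)y/d(t).\tag{17}$$
The functions on $\operatorname{int}C\times R^m$ that satisfy (17) form a compact set in the topology of pointwise convergence. Each inequality (16) defines a closed subset of it. By adjoining the points $(t\pm d(t)e_l,0)$ to a given finite set, we see that finitely many of these subsets always intersect. Hence the set $\mathcal Q$ of functions satisfying (16) and (17) everywhere is non-empty, compact and convex.

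*(Homogeneity.)* For $s>0$, the linear maps $Q\mapsto s^{-2}Q(t,sy)$ are continuous, commute, and take $\mathcal Q$ into itself. The Markov–Kakutani theorem [7, Theorem V.10.6] states that commuting continuous affine self-maps of a non-empty compact convex set have a common fixed point. So some $Q\in\mathcal Q$ satisfies $Q(t,sy)=s^2Q(t,y)$.

This $Q$ is locally bounded by (17). It is Lebesgue measurable, because a monotone map on an open subset of $R^n$ is differentiable, and hence continuous, almost everywhere [13].

*(Smoothing.)* Take $\rho$, $U_\varepsilon$ and $t_s$ as in (7). Let $\sigma$ be a smooth probability density on the $m\times m$ matrices $g$, supported in $\|g-I\|\le\varepsilon$. On $U_\varepsilon\times R^m$ put
$$\Phi_\varepsilon(t,y):=\iint\Big((1-\varepsilon)\,Q(t_s,gy),\ g^{\mathrm T}A(t_s)g\,y\Big)\rho(s)\sigma(g)\,ds\,dg.$$
For $y=0$ the integrand vanishes. For $y\ne0$ it is bounded, and it is measurable because $(s,g)\mapsto(t_s,gy)$ is a surjective affine map.

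For fixed $(s,g)$, the map in large parentheses is $x\mapsto\Lambda^{\mathrm T}\Phi(\Lambda x+(\varepsilon s,0))$ with $\Lambda=\operatorname{diag}((1-\varepsilon)I,g)$. It is therefore monotone, and so is $\Phi_\varepsilon$. Moreover $\Phi_\varepsilon=(Q_\varepsilon,A_\varepsilon y)$, where $Q_\varepsilon$ is homogeneous of degree two in $y$, $A_\varepsilon$ is smooth, and $A_\varepsilon\to A$ uniformly on $C$.

To see that $Q_\varepsilon$ is smooth for $y$ near $y_0\ne0$, write $y=P(y)y_0$ with the invertible matrix $P(y):=I+(y-y_0)y_0^{\mathrm T}/|y_0|^2$. Take $t_s$ and $gP(y)$ as new variables of integration. Then $(t,y)$ appears only in the smooth densities and in the Jacobian of the substitution, so we may differentiate under the integral. Thus $\Phi_\varepsilon$ is a monotone model.

*(The solution set.)* Let $F$ be the map given by Lemma 2. Put $G(x):=F(x)+\Sigma x+(0,q)$, where $q\in R^m$ is so large that $Bt+q>0$ on $C$. Then $G$ is $C^1$ and monotone, and on $K$ we have $\nabla G=J$ and $G=(0,Bt+q)$.

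Let $X$ be either $R^k\times\{0\}$ or a translated orthant $\{t\ge t_0,\ y\ge0\}$ containing $K$. In both cases every $\bar x\in K$ solves (8) for $G$. Let $x=(t,y)$ be any solution. By (9), $G(\bar x)\cdot(x-\bar x)=0$, so $y=0$ in the orthant case as well. Then (9) gives $F(x)\cdot(x-\bar x)=G(x)\cdot(x-\bar x)=0$, and $x\in K$ by (2). □

In the first non-trivial case the web inequality takes a classical form. For comparison, Theorem 1 says in this case that either $A\equiv0$ or $1/A$ is positive, finite and concave on the closed segment.

**Corollary 3** (Hardy characterization for a segment in the plane). *Let $K=[a,b]\times\{0\}\subset R^2$ with $a<b$. A continuous $J$ satisfies Theorem 2(a) if and only if it has the form (15), where either $A\equiv0$, or $A$ is positive and locally absolutely continuous on $(a,b)$ and*
$$\int_a^b\Big(\frac{A'}{A}\Big)^2z^2\,dt\le4\int_a^b(z')^2\,dt\qquad\text{for all }z\in C_c^\infty(a,b).\tag{18}$$

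**Proof** (Necessity). The form (15) was derived above. By Lemma 4(ii), either $A\equiv0$ or $A>0$ on $(a,b)$. In the second case write $A=e^{2\beta}$. For nodes $t_i$ put $\beta_i:=\beta(t_i)$ and $y_i:=z_ie^{-\beta_i}$. Then
$$\big(A(t_i)y_i-A(t_j)y_j\big)(y_i-y_j)=(z_i-z_j)^2-4\sinh^2\!\Big(\frac{\beta_i-\beta_j}2\Big)z_iz_j.\tag{19}$$

Let $z\ge0$ be Lipschitz with compact support in $(a,b)$, and let $h>0$ be small. Take as nodes the points $t_i=s+ih$ that lie in $(a,b)$, join neighbors with weight $1$, and put $z_i:=z(t_i)$. Only the two extreme nodes are unbalanced, and $z$ vanishes there. Since $4\sinh^2(u/2)\ge u^2$, (10) and (19) give
$$\sum_i(\beta_{i+1}-\beta_i)^2z_iz_{i+1}\le\sum_i(z_{i+1}-z_i)^2.$$
Integrate over $s\in(0,h)$ and divide by $h^2$. This yields
$$\int\Big(\frac{\beta(t+h)-\beta(t)}h\Big)^2z(t)z(t+h)\,dt\le\int\Big(\frac{z(t+h)-z(t)}h\Big)^2dt\le\int(z')^2\,dt.$$
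The difference quotients of $\beta$ are thus locally bounded in $L^2$, so $\beta$ is locally absolutely continuous. Fatou's lemma gives $\int(\beta')^2z^2\le\int(z')^2$, which is (18). For a signed test function, apply this to $|z|$.

(Sufficiency). We verify (10), the case $A\equiv0$ being trivial. Shrinking a web toward the midpoint preserves balance. By continuity it is therefore enough to treat webs whose nodes lie in $(a',b)$ for some $a'>a$.

We use the classical Jacobi–Riccati argument [10, Chapter XI]. By (18), $(\beta')^2$ is locally integrable. Let $\zeta$ solve
$$\zeta''+(\beta')^2\zeta=0\tag{20}$$
with $\zeta(a')=0$ and $\zeta'(a')=1$. Suppose that $\zeta(b')=0$ for some $b'\in(a',b)$, and let $z$ equal $\zeta$ on $[a',b']$ and zero elsewhere. The form $\int\big((z')^2-(\beta')^2z^2\big)$ is non-negative on compactly supported Lipschitz functions, and it vanishes at this $z$. So $z$ is a weak solution of (20) on $(a,b)$, and hence is $C^1$. This contradicts its corner at $a'$.

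Thus $\zeta>0$ on $(a',b)$, and $p:=-\zeta'/\zeta$ satisfies $p'=p^2+(\beta')^2$ almost everywhere there. Put $\Phi(t,y):=\big(A(t)p(t)y^2,\ A(t)y\big)$. Along any segment with direction $\xi=(\tau,\eta)$ and $\tau\ne0$, the function $\xi\cdot\Phi$ is absolutely continuous, with derivative
$$(Ap)'y^2\tau^2+(2Ap+A')y\tau\eta+A\eta^2=A\big((p+\beta')y\tau+\eta\big)^2\ge0.$$
For $\tau=0$ the derivative is $A\eta^2\ge0$. So $\Phi$ is monotone on $(a',b)\times R$.

Given a web and a displacement with second components $y_i$, add the monotonicity inequalities for the points $(t_i,y_i)$ with weights $\omega_{ij}$. The first component of $\Phi$ drops out as in (12), and (10) remains. □

Corollary 3 shows that each part of Lemma 4 is sharp for Jacobians on solution sets.

For (i), let $c>1$ and take the segment $[-c^2,c^2]$. Put $A(t)=(c+t)/(c-t)$ for $|t|\le1$, and continue $A$ by constants. The function $\zeta=\sqrt{c^2-t^2}$ on $|t|\le1$, continued by its tangent lines, is a positive solution of (20) on the open segment. So the sufficiency proof applies. At the points $-c^2,-1,1,c^2$ we have $\sqrt\kappa=(c^2+1)/(c^2-1)$, and equality holds in (13) for $w=w'=(0,1)$. Every $\kappa>1$ arises in this way.

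For (ii), take $A(t)=t^\theta$ on $[0,1]$ with $\theta>0$. The constant $4$ in Hardy's inequality $\int z^2/t^2\le4\int(z')^2$ is best possible, so this $A$ occurs exactly when $\theta\le1$. The null space can therefore grow at a relative boundary point, even when $J$ is symmetric on $K$. By Lemma 1 this never happens for a convex program.

For (iii), let $1/2<\theta<1$. Then $A(t)=\exp(\varepsilon|t|^\theta)$ satisfies (18) on $[-1,1]$ for small $\varepsilon>0$, because $A'/A$ is small in $L^2$. It is not Hölder continuous with any exponent above $\theta$.

The conditions of Theorem 1 can be checked one segment at a time. Our last result shows that the conditions of Theorem 2 cannot, so that branching webs are needed.

**Theorem 3** (Insufficiency of collinear webs). *There are a triangle $K\subset R^3$ and a Lipschitz matrix function $J$ on $K$ such that $J$ satisfies (11), and (10) holds for every web with collinear nodes, but Theorem 2(a) fails.*

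**Proof.** Let $C\subset R^2$ be an equilateral triangle with vertices $v_1,v_2,v_3$ on the unit circle. Let $T$ be the union of the three legs $[0,v_l]$. Let $1/h$ be a large even integer, and let $P$ be the set of points $ihv_l\in T$ with $i$ odd. With $\lambda:=\sqrt{7/2}$, put
$$\beta(t):=\lambda\max\{0,\ h-\operatorname{dist}(t,P)\},\qquad J:=\operatorname{diag}(0,0,e^{2\beta})\quad\text{on }K:=C\times\{0\}.$$
The function $\beta$ has Lipschitz constant $\lambda$ and vanishes outside the closed $h$-neighborhood $T_h$ of $T$. At $ihv_l$ it equals $\lambda h$ for odd $i$ and $0$ for even $i$.

Take the points $ihv_l\in T$ as nodes, with a single node at the origin, and join neighbors on each leg with weight $1/h$. All nodes except the three vertices are balanced. Use (19) with $z=1-|t|$ at the nodes. The left side of (10) is
$$\frac3h\sum_{0\le i<1/h}\Big(h^2-4\sinh^2(\lambda h/2)\,(1-ih)\big(1-(i+1)h\big)\Big).$$
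As $h\to0$ this tends to $3-\lambda^2<0$. So Theorem 2(a) fails for small $h$.

Now let $I\subset C$ be a segment of length $\ell$, with arc length $s$. For a closed set $E$ put
$$\Gamma(I,E):=\int_{I\cap E}\frac{s(\ell-s)}\ell\,ds,$$
with $\Gamma=0$ if $\ell=0$. Every smooth $z$ vanishing at the ends of $I$ satisfies $z(s)^2\le\frac{s(\ell-s)}\ell\int_I(z')^2$. Hence (18) holds for $e^{2\beta}$ along $I$ whenever $\lambda^2\Gamma(I,T_h)\le1$.

We have $\Gamma(I,T)=0$ unless $I$ lies in a median, and the integrand increases when $I$ is enlarged. A median has length $3/2$, so
$$\Gamma(I,T)\le\int_0^1\frac{s(3/2-s)}{3/2}\,ds=\frac5{18}.$$
If segments $I_h$ converge to $I$ along a sequence $h\to0$, the reverse Fatou lemma gives $\limsup\Gamma(I_h,T_h)\le\Gamma(I,T)$. The segments in $C$ form a compact family, so
$$\limsup_{h\to0}\ \sup_I\ \lambda^2\Gamma(I,T_h)\le\frac72\cdot\frac5{18}<1.$$
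For small $h$, therefore, (18) holds along every segment of $C$. The sufficiency proof of Corollary 3 then gives (10) for every collinear web. □
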